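# A SHORT CONVERGENCE PROOF FOR A VISCOSITY SPLITTING ALGORITHM IN UNIFORMLY CONVEX AND $q$-UNIFORMLY SMOOTH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latif, Al-Mazrooei and Qin proposed a viscosity splitting algorithm for finding a zero of a sum of two accretive operators that is fixed by countably many nonexpansive mappings, in a uniformly convex and $q$-uniformly smooth Banach space. We prove its strong convergence by averaging a single inequality with a mean built from the step sizes. The proof uses neither an implicit path nor an estimate of consecutive iterates, and it constructs the sunny nonexpansive retraction along the way. The five bounded variation hypotheses of the original theorem are not needed. That theorem omits a restriction, $\limsup\delta_n<1$, which its proof uses, and it is false as printed. We assume the weaker condition $\alpha_n=o(1-\delta_n)$ and show that $o$ cannot be replaced by $O$.

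**Key Words and Phrases:** Accretive operator, nonexpansive mapping, viscosity approximation, splitting method, mean, sunny nonexpansive retraction.

**2020 Mathematics Subject Classification:** 47H06, 47H09, 47H10, 47J25.

## 1. Introduction and preliminaries

Throughout, $E$ is a real uniformly convex and $q$-uniformly smooth Banach space, where $q>1$. Its generalized duality mapping $J_q:E\to E^*$ is determined by $\langle x,J_qx\rangle=\|x\|^q$ and $\|J_qx\|=\|x\|^{q-1}$. The *smooth constant* $K_q$, which enters the hypotheses below, is by definition the constant in the inequality (see [13])

$$\|x+y\|^q\le\|x\|^q+q\langle y,J_qx\rangle+K_q\|y\|^q,\qquad x,y\in E.\tag{1.1}$$

We use the textbook facts that $E$ is reflexive and that $J_q$ is uniformly continuous on bounded sets. Uniform convexity is used in its sequential form: if $0<\theta<1$ and $\|u_n\|$, $\|v_n\|$, $\|\theta u_n+(1-\theta)v_n\|$ have the same finite limit, then $u_n-v_n\to0$.

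Given nonexpansive mappings $N_1,N_2,\dots$ on $E$ and numbers $\zeta_k\in(0,1)$, define, as in [9],

$$V_{n,n+1}=Id,\qquad V_{n,k}=(1-\zeta_k)Id+\zeta_kN_kV_{n,k+1}\quad(1\le k\le n),\qquad W_n=V_{n,1}.\tag{1.2}$$

These mappings are nonexpansive and fix every common fixed point of the $N_k$.

A retraction $R$ of $E$ onto a subset $F$ is *sunny* if $R(Ru+s(u-Ru))=Ru$ for all $u\in E$ and $s\ge0$. By [2, Chapter 1, Lemma 13.1], a retraction is sunny and nonexpansive exactly when

$$\langle u-Ru,J_q(Ru-p)\rangle\ge0,\qquad u\in E,\ p\in F.\tag{1.3}$$

This criterion serves only to name the limit of the algorithm. The existence of $R$ will be proved.

An operator $P:E\to2^E$ is *accretive* if $\|x-y\|\le\|x-y+r(x'-y')\|$ whenever $x'\in Px$, $y'\in Py$ and $r>0$. It is *$m$-accretive* if, in addition, each $Id+rP$ is onto. Its resolvents $Res_r^P=(Id+rP)^{-1}$ are then nonexpansive mappings on $E$. A mapping $Q:E\to E$ is *$\eta$-inverse strongly accretive*, where $\eta>0$, if $\langle Qx-Qy,J_q(x-y)\rangle\ge\eta\|Qx-Qy\|^q$ for all $x,y$. For such $P$ and $Q$, put

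$$S_r=Res_r^P(Id-rQ),\qquad r^*=(q\eta/K_q)^{1/(q-1)}.$$

Latif, Al-Mazrooei and Qin [5, Theorem 2.1] combined $W_n$ and $S_r$ in the scheme (2.1) below. Their proof estimates $x_{n+1}-x_n$, passes to $W=\lim W_n$, and merges $W$ and $S_r$ into one mapping $M$. It then compares $x_n$ with the implicit path $x_\tau=\tau f(x_\tau)+(1-\tau)Mx_\tau$, whose convergence is a theorem of Reich [8], in the viscosity form of Xu [15]. This comparison is the usual route in Banach spaces; see [10] and the account in [3].

The closest general result we know is due to Aoyama and Toyoda [1], who treat strongly nonexpansive sequences without bounded variation conditions. They too rely on Reich's theorem, together with Maingé's subsequence lemma [7] and Suzuki's reduction [11] of viscosity schemes to Halpern schemes. The recent preprint [4], which we have seen only in part, studies viscosity convergence for $W$-mappings through finite nested maps and componentwise descent. We therefore claim no priority for dropping the variation conditions or for avoiding the limit $W$.

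Our contribution is a proof with no implicit path. Convergence of that path is classically proved by minimizing a mean of powers of distances to it [8, 12]. We choose a mean, in Lemma 1.2, for which this argument applies directly to the iterates. The comparison with a path, the auxiliary mapping $M$ and the subsequence lemma then all become unnecessary.

Three elementary lemmas are needed. The first is known [6].

**Lemma 1.1.** *For $r>0$, $\mathrm{Fix}(S_r)=(P+Q)^{-1}(0)$. If $r\le r^*$, then $S_r$ is nonexpansive. If $0<\rho\le r$, then $\|x-S_\rho x\|\le2\|x-S_rx\|$ for all $x\in E$.*

*Proof.* The equation $u=S_rx$ means $(x-u)/r-Qx\in Pu$, which gives the first claim. The second follows from (1.1), since

$$\|x-y-r(Qx-Qy)\|^q\le\|x-y\|^q-r(q\eta-K_qr^{q-1})\|Qx-Qy\|^q.$$

For the third, let $u=S_rx$ and $v=S_\rho x$. By accretivity,

$$\|v-u\|\le\Big\|v-u+\rho\Big(\frac{x-v}{\rho}-\frac{x-u}{r}\Big)\Big\|=\Big(1-\frac\rho r\Big)\|x-u\|.\qquad\square$$

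By a *mean* we understand a linear functional $\mu$ on the bounded real sequences such that $\mu(s_n)\le\limsup s_n$. A mean is monotone, extends the ordinary limit, and ignores finitely many terms. It need not be shift invariant.

**Lemma 1.2.** *Let $t_n\in[0,1]$ with $\sum t_n=\infty$, and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. There is a mean $\mu$ such that*

$$\lim_{\mathcal U}a_n\le\mu(a_n+b_n)$$

*whenever $\{a_n\}$ and $\{b_n\}$ are bounded and $a_{n+1}\le a_n+t_nb_n+e_n$ for all large $n$, where $e_n\ge0$ and $\sum e_n<\infty$.*

*Proof.* We start with a familiar observation (cf. [14]). If $d_{n+1}\le(1-t_n)d_n+e_n$ for all large $n$, then $\limsup d_n\le0$. Indeed, for large $m$ and $n\ge m$,

$$d_{n+1}\le d_m\prod_{i=m}^n(1-t_i)+\sum_{i\ge m}e_i,$$

and we let first $n$ and then $m$ tend to infinity.

For a bounded sequence $\{s_n\}$, define

$$\hat s_1=s_1,\qquad\hat s_{n+1}=(1-t_n)\hat s_n+t_ns_n,\qquad\mu(s_n)=\lim_{\mathcal U}\hat s_n.$$

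The observation, applied to $d_n=\hat s_n-l$ for any $l>\limsup s_n$, shows that $\mu$ is a mean. Applied to $d_n=a_n-\hat s_n$ with $s_n=a_n+b_n$, it gives the stated inequality. $\square$

Given a mean $\mu$ and bounded sequences in $E$, write $u_n\sim v_n$ if $\mu(\|u_n-v_n\|^q)=0$. This is an equivalence relation, and nonexpansive mappings preserve it. Equivalent sequences can be exchanged under $\mu$ in any real expression that is uniformly continuous on bounded sets. Indeed, for each $\varepsilon>0$, the exchange alters the expression by at most $\varepsilon+C_\varepsilon\|u_n-v_n\|^q$.

The last lemma is an averaged form of a standard fact (cf. [1, Lemma 2.1]).

**Lemma 1.3.** *Let $\mu$ be a mean, let $\{u_n\}$ and $\{v_n\}$ be bounded in $E$, and let $\theta_n\in[0,1]$ satisfy $\liminf\theta_n(1-\theta_n)>0$. Put*

$$G_n=\theta_n\|u_n\|^q+(1-\theta_n)\|v_n\|^q-\|\theta_nu_n+(1-\theta_n)v_n\|^q.$$

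*If $\mu(G_n)\le0$, then $u_n\sim v_n$.*

*Proof.* By convexity, $G_n\ge0$. It suffices to find, for each $\varepsilon>0$, a constant $C>0$ with $\|u_n-v_n\|^q\le\varepsilon+CG_n$ for all large $n$. If there is none, then along a subsequence $\|u_n-v_n\|^q>\varepsilon$, while $G_n\to0$, $\theta_n\to\theta\in(0,1)$, $\|u_n\|\to a$ and $\|v_n\|\to b$. Hence

$$\theta a^q+(1-\theta)b^q=\lim\|\theta u_n+(1-\theta)v_n\|^q\le(\theta a+(1-\theta)b)^q.$$

Strict convexity of $s\mapsto s^q$ forces $a=b=\lim\|\theta u_n+(1-\theta)v_n\|$. This contradicts uniform convexity. $\square$

## 2. Main results

**Theorem 2.1.** *Let $E$ be uniformly convex and $q$-uniformly smooth. Suppose that $P$ is $m$-accretive, $Q$ is $\eta$-inverse strongly accretive, $N_1,N_2,\dots$ are nonexpansive, and*

$$F=\bigcap_{k=1}^\infty\mathrm{Fix}(N_k)\cap(P+Q)^{-1}(0)\ne\emptyset.$$

*Let $f:E\to E$ be a contraction with coefficient $\kappa\in(0,1)$. With $W_n$ as in (1.2) and $x_1\in E$, define*

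$$\begin{cases}z_n=(1-\delta_n)W_nx_n+\delta_nx_n,\\ x_{n+1}=\alpha_nf(z_n)+\beta_nz_n+\gamma_nRes_{r_n}^P(x_n+y_n-r_nQx_n),\end{cases}\tag{2.1}$$

*where $y_n\in E$, $r_n>0$ and $\alpha_n,\beta_n,\gamma_n,\delta_n\in[0,1]$ satisfy*

(i) *$\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\liminf\beta_n\gamma_n>0$;*

(ii) *$\sum\|y_n\|<\infty$ and $0<\liminf r_n\le\limsup r_n<r^*$;*

(iii) *$\alpha_n=o(1-\delta_n)$, as is the case when $\limsup\delta_n<1$.*

*Then there is a unique sunny nonexpansive retraction $R$ of $E$ onto $F$, and $\{x_n\}$ converges strongly to the unique point $\bar x$ with $\bar x=Rf(\bar x)$.*

*Proof.* Choose $\rho>0$ and $n_0$ such that $\rho\le r_n\le r^*$ and $\alpha_n<1$ for $n\ge n_0$. Put $t_n=(1-\kappa)\alpha_n$. From now on let $n\ge n_0$, and put

$$\theta_n=\frac{\beta_n}{1-\alpha_n},\qquad w_n=\theta_nz_n+(1-\theta_n)S_{r_n}x_n.$$

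Then $\theta_n(1-\theta_n)\ge\beta_n\gamma_n$ and, since resolvents are nonexpansive,

$$\|x_{n+1}-w_n-\alpha_n(f(z_n)-w_n)\|\le\|y_n\|.\tag{2.2}$$

Let $p\in F$, and let $B_n$ be the closed ball with center $p$ and radius $\|x_n-p\|$. It contains $V_{n,k}x_n$, $N_kV_{n,k+1}x_n$, $S_{r_n}x_n$, $z_n$ and $w_n$. Thus (2.2) gives

$$\|x_{n+1}-p\|\le(1-t_n)\|x_n-p\|+t_n\frac{\|f(p)-p\|}{1-\kappa}+\|y_n\|.$$

By induction,

$$\|x_n-p\|\le\max\Big\{\|x_{n_0}-p\|,\frac{\|f(p)-p\|}{1-\kappa}\Big\}+\sum_{i<n}\|y_i\|,$$

so all these sequences are bounded.

Fix a free ultrafilter $\mathcal U$, take the mean $\mu$ of Lemma 1.2, and set

$$\varphi(x)=\mu(\|x_n-x\|^q),\qquad x\in E.$$

*Step 1. The averaged inequality.* Put $a_n=\|x_n-p\|^q$ and

$$D_n=a_n-\|w_n-p\|^q,\qquad D_n'=a_n-\|W_nx_n-p\|^q,\qquad h_n=\langle f(z_n)-w_n,J_q(w_n-p)\rangle.$$

By (2.2), (1.1) and boundedness, there is a constant $C$ such that

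$$a_{n+1}\le a_n-D_n+\alpha_n(qh_n+C\alpha_n^{q-1})+C\|y_n\|.$$

Convexity gives $D_n\ge\theta_n(1-\delta_n)D_n'\ge0$. So, by (i) and (iii), for each $L>0$ we have $D_n\ge Lt_n(D_n+D_n')$ for all large $n$. Since $\alpha_n^{q-1}\to0$, Lemma 1.2 yields

$$\lim_{\mathcal U}\|x_n-p\|^q+L\,\mu(D_n+D_n')\le\varphi(p)+\frac q{1-\kappa}\,\mu(h_n).\tag{2.3}$$

As $L$ is arbitrary, $\mu(D_n)=\mu(D_n')=0$.

*Step 2. The residuals vanish in mean.* Call a sequence $u_n\in B_n$ *tight* if $\mu(\|u_n-p\|^q)=\varphi(p)$. By Step 1, $w_n$ and $W_nx_n$ are tight. Suppose that a tight sequence is a convex combination of two sequences with terms in $B_n$, with weights eventually bounded away from zero. Then Lemma 1.3, applied after subtracting $p$, shows that all three sequences are equivalent. In particular, $w_n\sim z_n\sim S_{r_n}x_n$.

Likewise, if $V_{n,k}x_n$ is tight for some fixed $k$, then (1.2) gives

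$$V_{n,k}x_n\sim x_n\sim N_kV_{n,k+1}x_n.\tag{2.4}$$

In that case $V_{n,k+1}x_n$ is tight as well, because

$$\|N_kV_{n,k+1}x_n-p\|\le\|V_{n,k+1}x_n-p\|\le\|x_n-p\|.$$

Starting from $V_{n,1}=W_n$, we obtain (2.4) for every $k$. Hence $N_kx_n\sim N_kV_{n,k+1}x_n\sim x_n$ for every $k$. Also $W_nx_n\sim x_n$, so $x_n\sim z_n\sim w_n\sim S_{r_n}x_n$, and Lemma 1.1 gives $S_\rho x_n\sim x_n$.

We may now replace $z_n$ and $w_n$ by $x_n$ in (2.3). Since $\mu$ does not depend on $p$,

$$\lim_{\mathcal U}\|x_n-p\|^q\le\varphi(p)+\frac q{1-\kappa}\,\mu\big(\langle f(x_n)-x_n,J_q(x_n-p)\rangle\big),\qquad p\in F.\tag{2.5}$$

*Step 3. The minimizer of $\varphi$.* The function $\varphi$ is convex, continuous and coercive, so by reflexivity it has a minimizer $c$. This minimizer is unique: if $c'$ is another, apply Lemma 1.3 to $x_n-c$ and $x_n-c'$ with $\theta_n=1/2$. If $T$ is $S_\rho$ or one of the $N_k$, then $Tx_n\sim x_n$, and so

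$$\varphi(Tc)=\mu(\|Tx_n-Tc\|^q)\le\varphi(c).$$

Thus $Tc=c$, which shows that $c\in F$.

Let $v=f(c)-c$. For $s>0$, (1.1) gives

$$0\le\varphi(c+sv)-\varphi(c)\le-qs\,\mu\big(\langle v,J_q(x_n-c)\rangle\big)+K_qs^q\|v\|^q.$$

Dividing by $s$ and letting $s\to0$, we get $\mu(\langle v,J_q(x_n-c)\rangle)\le0$. Moreover, since $f$ is a contraction,

$$\langle f(x_n)-x_n,J_q(x_n-c)\rangle\le\langle v,J_q(x_n-c)\rangle-(1-\kappa)\|x_n-c\|^q.$$

Therefore (2.5) with $p=c$ gives

$$0\le\lim_{\mathcal U}\|x_n-c\|^q\le(1-q)\varphi(c).$$

As $q>1$, this says both that $\lim_{\mathcal U}x_n=c$ in norm and that $x_n\sim c$. We may thus replace $x_n$ by $c$ on both sides of (2.5). The terms $\|c-p\|^q$ cancel, leaving

$$\langle f(c)-c,J_q(c-p)\rangle\ge0,\qquad p\in F.\tag{2.6}$$

*Step 4. Conclusion.* If $c,c'\in F$ both satisfy (2.6), test each against the other and add. This gives $(1-\kappa)\|c-c'\|^q\le0$. So (2.6) has exactly one solution $\bar x$ in $F$, and $x_n\to\bar x$ along every free ultrafilter. Every infinite set of indices belongs to a free ultrafilter, so $x_n\to\bar x$.

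Finally, apply what has been proved to a constant mapping $f\equiv u$. For each $u\in E$ we obtain exactly one point $Ru\in F$ satisfying (1.3). If $u\in F$, the choice $p=u$ gives $Ru=u$. Hence $R$ is the unique sunny nonexpansive retraction onto $F$. For $c\in F$, condition (2.6) says precisely that $c=Rf(c)$. $\square$

**Remark 2.1.** Theorem 2.1 of [5] assumes (i), (ii), $\sup\zeta_k<1$, and bounded variation of $\{\alpha_n\}$, $\{\beta_n\}$, $\{\gamma_n\}$, $\{\delta_n\}$ and $\{r_n\}$. It is implicit there that the weights lie in $[0,1]$. No condition keeps $\delta_n$ away from $1$, although the passage from $z_n-x_n\to0$ to $W_nx_n-x_n\to0$ after formula (2.13) of [5] uses $\lim\delta_n<1$. With that tacit hypothesis restored, the theorem of [5] is contained in the one above.

Without a restriction on $\delta_n$, the statement is false. Take $E=\mathbb R$, $q=2$, $K_2=\eta=1$, and

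$$P=Q=0,\quad N_k=0,\quad\zeta_k=\tfrac12,\quad f\equiv1,\quad r_n=1,\quad y_n=0,\quad x_1=1,$$

so that $F=\{0\}$. Fix $s\ge0$ and let

$$\alpha_n=\frac1{n+1},\qquad\beta_n=\gamma_n=\frac{1-\alpha_n}2,\qquad\delta_n=\max\{0,1-s\alpha_n\}.$$

These sequences are monotone, and every hypothesis printed in [5] holds. The scheme reads

$$x_{n+1}=\alpha_n+(1-\alpha_n)\Big(1-\frac{1-\delta_n}4\Big)x_n.$$

Put $m=4/(4+s)$. If $x_n\ge m$, then $x_{n+1}\ge\alpha_n+(1-\alpha_n-s\alpha_n/4)m=m$. Hence $x_n\ge m$ for all $n$, and $x_n\not\to0$. The cases $s>0$ also show that (iii) cannot be weakened to $\alpha_n=O(1-\delta_n)$.

Taking $N_k=Id$ and $\delta_n=0$ gives [5, Corollary 2.1] without its variation hypotheses.

**Corollary 2.1.** *Let $E$, $P$, $Q$ and $f$ be as in Theorem 2.1, with $(P+Q)^{-1}(0)\neq\emptyset$, and assume* (i) *and* (ii). *Then, for any $x_1\in E$, the iterates*

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nRes_{r_n}^P(x_n+y_n-r_nQx_n)$$

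*converge strongly to the fixed point of $Rf$, where $R$ is the sunny nonexpansive retraction onto $(P+Q)^{-1}(0)$.*

We close with the application to convex minimization.

**Theorem 2.2.** *Let $H$ be a real Hilbert space, and let $\omega:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Let $f$ be a contraction and $N_1,N_2,\dots$ nonexpansive mappings on $H$, with $F=\bigcap_k\mathrm{Fix}(N_k)\cap\arg\min\omega\ne\emptyset$. Assume that the weights lie in $[0,1]$ and satisfy* (i) *and* (iii), *that $\sum\|y_n\|<\infty$, and that $\inf r_n>0$. With $x_1\in H$ and $z_n$ as in (2.1), the iterates*

$$x_{n+1}=\alpha_nf(z_n)+\beta_nz_n+\gamma_n\arg\min_{z\in H}\Big\{\omega(z)+\frac{\|z-x_n-y_n\|^2}{2r_n}\Big\}$$

*converge strongly to the fixed point of $Rf$, where $R$ is the metric projection onto $F$.*

*Proof.* This is (2.1) with $Q=0$ and the maximal monotone operator $P=\partial\omega$. The upper bound on $r_n$ served only to make $S_{r_n}$ and $S_\rho$ nonexpansive, which is automatic when $Q=0$. In a Hilbert space, (1.3) characterizes the metric projection. $\square$

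## References

[1] K. Aoyama, M. Toyoda, *Approximation of common fixed points of strongly nonexpansive sequences in a Banach space*, J. Fixed Point Theory Appl., **21**(2019); arXiv:1804.10757.

[2] K. Goebel, S. Reich, *Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings*, Marcel Dekker, New York, 1984.

[3] U. Kohlenbach, A. Sipoş, *The finitary content of sunny nonexpansive retractions*, Commun. Contemp. Math., **23**(2021); arXiv:1812.04940.

[4] *Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems*, preprint, arXiv:2612.42517.

[5] A. Latif, A.E. Al-Mazrooei, X. Qin, *An iterative algorithm with applications for solving variational inclusion problems and nonexpansive mappings*, Fixed Point Theory, **24**(2023), 627-640.

[6] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, *Forward-backward splitting methods for accretive operators in Banach spaces*, Abstr. Appl. Anal., **2012**(2012), Article ID 109236.

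[7] P.E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16**(2008), 899-912.

[8] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl., **75**(1980), 287-292.

[9] K. Shimoji, W. Takahashi, *Strong convergence to common fixed points of infinite nonexpansive mappings and applications*, Taiwanese J. Math., **5**(2001), 387-404.

[10] N. Shioji, W. Takahashi, *Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces*, Proc. Amer. Math. Soc., **125**(1997), 3641-3645.

[11] T. Suzuki, *Moudafi's viscosity approximations with Meir-Keeler contractions*, J. Math. Anal. Appl., **325**(2007), 342-352.

[12] W. Takahashi, Y. Ueda, *On Reich's strong convergence theorems for resolvents of accretive operators*, J. Math. Anal. Appl., **104**(1984), 546-553.

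[13] H.K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal., **16**(1991), 1127-1138.

[14] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66**(2002), 240-256.

[15] H.K. Xu, *Viscosity approximation methods for nonexpansive mappings*, J. Math. Anal. Appl., **298**(2004), 279-291.
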